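# Deterministic Work-Optimal Suffix Array Construction in a Constant Number of Supersteps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the suffix array of a string of length $n$ over a polynomially bounded integer alphabet can be constructed deterministically in the BSP model with $O(n/p)$ local computation, $O(n/p)$ communication and $O(1)$ supersteps. The $p$ processors are word RAMs, and $n\ge p^{1+\varepsilon}$ for an arbitrary fixed $\varepsilon>0$. All three costs are asymptotically optimal. This answers the question of Pace and Tiskin on suffix arrays, and a question of Charalampopoulos, Gorbachev, Kociumaka and Pissis in the MPC model. The main new tool is a deterministic method, based on list recovery, for naming substrings of many lengths simultaneously at linear total cost.

## 1 Introduction

The suffix array of Manber and Myers [14] underlies much of text indexing and compression. Sequentially, it is no harder to construct than it is to sort the characters of the text. We prove that for integer alphabets the same is true in bulk-synchronous parallel (BSP) computation with polynomial slackness, even when synchronisation is counted.

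**Definition 1.** Let $x=x[0]\ldots x[n-1]$ and $s_i=x[i]\ldots x[n-1]$. The *suffix array* $SA_x$ lists the indices $i$ in ascending lexicographic order of $s_i$.

**Theorem 1.** *Fix $\varepsilon>0$ and let $n\ge p^{1+\varepsilon}$. On a BSP machine of $p$ word RAMs with $\Theta(\log n)$-bit words, the suffix array of a string of $n$ non-negative integers bounded by $n^{O(1)}$ can be constructed deterministically in $O(1)$ supersteps, with $O(n/p)$ local computation, communication and memory.*

### 1.1 Notation, Assumptions and Restrictions

We write $[i:j]$ and $[i:j)$ for closed and half-open integer ranges, and $x[i:j)$ for $x[i]\ldots x[j-1]$. Unless a string is declared cyclic, positions outside it hold $-1$. Logarithms are binary.

To *name* a collection of strings is to give each one an $O(1)$-word value, so that values are equal exactly when strings are. To *rank* them is to do so preserving lexicographic order.

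Constants may depend on $\varepsilon$ and on the exponent bounding the alphabet. We assume that $n$ exceeds a suitable constant, since smaller inputs can be handled by one processor. The constants are very large, and the result is purely asymptotic.

The following parameters are used throughout.

- $w$ is the power of two with $2\log n\le w<4\log n$.
- $\sigma=2^{\delta w}$, where $\delta\le 1/4$ is a constant power of $1/2$ such that $\sigma^8\le n/p$. Thus $\sigma=n^{\Theta(1)}$.
- $\tau=2^{m^2}$, where $m$ is the largest integer with $2^{m^2}\le\log\log\log n$. Thus $\tau\ge(\log\log\log n)^{1/2}$.
- $Z=2^{w/\tau}$. This is $n^{o(1)}$, but exceeds every fixed power of $\log n$.

A *block* of a string is a substring occurrence whose length is a power of two, at most $\tau$, and whose starting position is a multiple of that length. A block of length $\tau$ is a *row*.

### 1.2 Problem Overview

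Kärkkäinen, Sanders and Burkhardt [9] used difference covers to obtain $O(n/p)$ computation and communication in $O(\log^2p)$ supersteps. Pace and Tiskin [16] reduced the number of supersteps to $O(\log\log p)$, for $n\ge p^{9/2}$, by thinning the sample faster at each level of recursion. They asked whether $O(1)$ supersteps suffice at the same costs.

Later work uses the massively parallel computation (MPC) model, which does not charge for local computation. Gilbert et al. [5] achieved constantly many rounds with polynomially superlinear total space. Golan and Kraus [6] achieved linear space in $O(\log\log n)$ rounds.

The closest result is that of Charalampopoulos, Gorbachev, Kociumaka and Pissis [3]. Their deterministic algorithm takes either $O(1)$ rounds and $O(n\log^*n)$ space, or $O(\alpha(n))$ rounds and $O(n)$ space, where $\alpha$ is the inverse Ackermann function. They ask whether constant rounds and linear space can be combined, and also leave the work complexity open. Theorem 1 settles both points for suffix arrays, for every polynomial size of local memory.

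**Table 1.** Deterministic suffix array construction

| Algorithm | Supersteps | Total work | Total space |
|---|---|---|---|
| [16] | $O(\log\log p)$ | $O(n)$ | $O(n)$ |
| [3] | $O(\alpha(n))$ | left open | $O(n)$ |
| [3] | $O(1)$ | left open | $O(n\log^*n)$ |
| Theorem 1 | $O(1)$ | $O(n)$ | $O(n)$ |

As observed in [3], the obstacle is sorting very short substrings. It is already present when only the blocks are to be named. Naming by doubling [10] takes one phase per length, while treating all lengths independently costs $\Theta(n)$ per length. Random fingerprints [11] avoid both problems, but any fingerprint function fixed in advance has collisions.

We treat frequent and infrequent blocks differently.

1. Every block emits a short sketch that depends on its position as well as its content. One sketch says little, but the sketches of many equal blocks together determine most of their content. This gives a small dictionary, for which a good fingerprint function can be found by exhaustive search.
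2. The remaining blocks fall into small groups. Within a group, a character is replaced by the index of a member having the same character at the same offset. These indices are so short that a single word carries them for all block lengths, and a single sort computes them.

### 1.3 Paper Structure

Section 2 constructs the codes and fingerprints, and Section 3 describes the model and its basic operations. Section 4 names all blocks. Section 5 uses these names to rank all substrings of length $\tau$. Section 6 completes the proof of Theorem 1, and Section 7 concludes.

## 2 Codes and Fingerprints

The sketches come from a concatenated code. Its inner part has a weak form of the list recovery property (see [7]). Set
$$t=2^\tau,\qquad d=w/\tau,\qquad Y=2^{\tau^6},\qquad r=w/\tau^6,\qquad A=8\tau^6 .$$

**Lemma 1.** *In time $O(\sigma^3)$ one can construct maps $\pi_0,\ldots,\pi_{d-1}:[0:\sigma)\to[0:Y)$ such that any two distinct characters have equal images under fewer than $r$ of them.*

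*Proof.* Treat the characters in turn, fixing the images of the current character one at a time. Consider the sum, over all earlier characters, of $Y^k$, where $k$ is the number of agreements with the current character so far. Initially the sum is below $\sigma$. A uniformly random next image at most doubles it in expectation, so we choose an image that at most doubles it. The final sum is below $\sigma2^d\le2^w=Y^r$. ∎

For $i\in[0:m]$ define
$$L_i=2^{i^2},\qquad b_i=\tau/2^i,\qquad K_i=2^{2^{i+3}\tau},\qquad E_i=2^{2i+5}.$$
Then $E_ib_i=4\log K_i$ and $K_i^2\le2^{\tau^2}$.

Fix $i\ge1$ and drop the subscript. A *point* is a pair $(a,v)$ with $a\in[0:t)$ and $v\in(\{0,1\}^b)^L$. Consider functions $h_c:[0:t)\times[0:Y)\to\{0,1\}^b$, one for each offset $c\in[0:L)$. A vector $u\in[0:Y)^L$ *agrees* with $(a,v)$ if $h_c(a,u_c)=v_c$ for every $c$. It *fits* a set of points if it agrees with at least $A$ of them.

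**Lemma 2.** *In time $n^{o(1)}$ one can construct functions $h_c$ with the following property. Given any set $P$ of at most $K$ points, one can compute in time $O(\log n)$ lists $\Lambda_c\subseteq[0:Y)$, each of size at most $K^2$, such that every $u$ fitting $P$ has $u_c\notin\Lambda_c$ for fewer than $E$ offsets $c$.*

*Proof.* Start with empty lists. While some fitting vector has at least $E$ entries outside the corresponding lists, take the first such vector and insert all its entries. We show that for some choice of functions this stops in fewer than $K^2$ iterations, for every $P$.

Choose all function values independently and uniformly. There are at most $(t2^{bL}+1)^K\le2^{2\tau^2K}$ sets $P$. An iteration is witnessed by $E$ new pairs $(c,u_c)$ and $A$ agreeing points of $P$, which necessarily have distinct first components. The number of possible witnesses is at most
$$(LY)^EK^A\le2^{AEb/4}\cdot2^{AEb/4}.$$

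A witness prescribes $AE$ function values, and so holds with probability $2^{-AEb}$. Witnesses of different iterations use different pairs $(c,u_c)$, hence disjoint sets of function values. The probability that some $P$ admits $K^2$ iterations is therefore at most
$$2^{2\tau^2K}\bigl(2^{-AEb/2}\bigr)^{K^2}<1 .$$

One run of the procedure takes time $2^{O(\tau^7)}=O(\log n)$. The functions are described by $2^{O(\tau^6)}=o(\log n)$ bits, so all choices can be tested on all sets $P$ in time $n^{o(1)}$. ∎

For the fingerprints we use the following expansion theorem.

**Theorem 2** (Kalev and Ta-Shma [8]). *Let $q$ be prime, let $15\le\mu\le D\le q$, and let $X$ be a set of polynomials over $\mathbb F_q$ of degree less than $D$. The number of distinct tuples $(a,f(a),f'(a),\ldots,f^{(\mu-1)}(a))$, with $a\in\mathbb F_q$ and $f\in X$, is at least*
$$|X|\Bigl(q-\tfrac{D(\mu+1)}2\,(q|X|)^{1/(\mu+1)}\Bigr).$$

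Take a prime $q\in[Z^{10}:2Z^{10}]$, and let $\mu=\tau/2-1$ and $D=\tau^2$. Write each character of $[0:\sigma)$ as $\mu$ digits in base $q$. A string $u$ of length at most $\tau$ then becomes the coefficient sequence of a polynomial $f_u(\xi)$ of degree less than $D$. Its *fingerprint* with seed $a\in\mathbb F_q$ is
$$\varphi_a(u)=f_u\bmod(\xi-a)^\mu .$$
A fingerprint has $O(w)$ bits, and $\varphi_a$ is injective on single characters. For fixed $a$ and $|u|$, the value $\varphi_a(uv)$ is an $\mathbb F_q$-linear function of $\varphi_a(u)$ and $\varphi_a(v)$.

**Lemma 3.** *Let $X$ be a set of at most $2^w$ strings of the same length, at most $\tau$, with non-negative weights of total $W$. For a seed $a$, keep one heaviest string with each fingerprint and discard the others. The discarded weight, averaged over $a$, is at most $W/Z^5$.*

*Proof.* Let $X_\theta$ be the set of strings of weight at least $\theta$. Exactly $|X_\theta|-|\varphi_a(X_\theta)|$ of them are discarded. By Taylor's formula, $\varphi_a(u)$ and $(f_u(a),\ldots,f_u^{(\mu-1)}(a))$ determine each other. Also $(q|X_\theta|)^{1/(\mu+1)}\le(2^{2w})^{2/\tau}=Z^4$. By Theorem 2, the average number discarded from $X_\theta$ is at most $|X_\theta|\tau^3Z^4/q\le|X_\theta|/Z^5$. Integrate over $\theta>0$. ∎

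## 3 BSP Model

A BSP computation [17] on $p$ processors is a sequence of *supersteps*, each consisting of local work, an exchange of messages and a barrier. The local computation cost is the sum, over supersteps, of the largest number of operations performed by a processor. The communication cost is defined likewise from the number of words sent and received. Input and output are divided evenly into contiguous segments.

We call a deterministic procedure *optimal* if it takes $O(1)$ supersteps and $O(n/p)$ computation, communication and memory. Here $n$ is always the length of the original input.

**Lemma 4.** *Suppose that each processor holds $O(n/p)$ words, forming records from at most $\sigma$ collections. Suppose that the records of each collection have a common length of $O(\sigma)$ words. The following can be done optimally, for all collections at once:*

1. *prefix computations, for an associative operation taking time linear in the record length;*
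2. *spreading each collection evenly over the processors, and sorting it;*
3. *ranking records, summing over equal keys, and answering lookup or predecessor queries that are themselves given as records;*
4. *naming all prefixes of all records, viewed as strings of words.*

*Proof.* For (1), combine records locally and then use a tree of fan-in $\sigma$. It has constant depth, and a node handles $O(\sigma^3)$ words.

For (2), number the records by (1) and spread them evenly. Pad each collection to at least $\sigma$ records per processor. Columnsort [13] sorts $k$ records in constantly many phases, each of which sorts disjoint groups of $O(k^{2/3})$ records and applies a fixed permutation. After constantly many levels of recursion, the groups have at most $\sigma$ records. Each processor radix sorts its groups together in base $\sigma$, using $O(1)$ passes per word of a record.

Part (3) follows by sorting data and queries together, applying (1), and returning the answers to their origins. For (4), name a prefix by its length and the first record in sorted order that has it. This requires comparing neighbouring records, followed by one componentwise prefix computation. ∎

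Each processor can afford its own copy of the objects of Section 2. It can also tabulate any function of $4\delta w$ bits that is computable in polylogarithmic time. We use three consequences.

- Packed sequences of short entries can be interleaved or separated in time linear in their number of words.
- For a fixed seed, the fingerprints of all blocks of a string can be computed bottom-up in linear time, since each linear map takes $O(1)$ table lookups.
- Divide a $w$-bit value into *fields* $1,\ldots,m$, where field $i$ has $w/2^i$ bits. An array of $k\ge m$ such values can be *unzipped* into one packed array per field in time $O(k)$. To do so, output the first half of every value and recurse on the packed second halves.

## 4 Block Naming Algorithm

For $i\in[0:m]$, the blocks of length $L_i$ form *level $i$*. Thus level $0$ consists of characters and level $m$ of rows. The terms *parent*, *child* and *ancestor*, when applied to blocks, refer to these levels. The term *sub-block* refers to blocks of all power-of-two lengths. A level-$i$ block is *frequent* if at least $F_i=2^{w/2^i}$ blocks of that level have its content.

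**Algorithm 1.** *Parallel Block Naming*

**Parameters:** a multiple $N=O(n)$ of $\tau$

**Input:** string $x$ of length $N$ over $[0:\sigma)$, distributed in whole rows

**Output:** names for all blocks of $x$

**Description:**

*Step 1 - Sketch the blocks*

Consider a block of level $i\ge1$ with content $y$. Let $a_0,\ldots,a_{d-1}$ be the base-$t$ digits of the number of its row. Its *sketch* is the sequence of points
$$\Bigl(a_j,\ \bigl(h_c(a_j,\pi_j(y[c]))\bigr)_{c\in[0:L_i)}\Bigr),\qquad j\in[0:d),$$
where the $h_c$ are the functions of Lemma 2 for level $i$. Sort the sketches of each level.

*Step 2 - Decode a dictionary*

A *cell* of depth $j\in[0:d]$ is a maximal set of level-$i$ blocks whose sketches share their first $j$ points. The cells of a level form a tree. A cell is *large* if it has at least $Z^{20}$ members. A cell of depth $d$ lies within one row, so it is not large.

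For a large cell $\Gamma$, let $P(\Gamma)$ be the set of points leading to child cells of size at least $|\Gamma|/K_i$. Compute the lists $\Lambda_c(\Gamma)$ of Lemma 2 for $P(\Gamma)$.

Let $\Gamma_0,\ldots,\Gamma_j=\Gamma$ be the path from the root. A character $z$ is *plausible* at offset $c$ if $z=0$, or if $\pi_k(z)\in\Lambda_c(\Gamma_k)$ for at least $r$ values $k\le j$. The *candidates* of $\Gamma$ are all strings of length $L_i$ with a plausible character at every offset. Each has weight $|\Gamma|$.

*Step 3 - Recognise dictionary strings*

Let $X_k$ be the set of contents of the sub-blocks of length $2^k$ of all candidates, over all levels. Each occurrence in a candidate contributes that candidate's weight to the weight of the string. Try all seeds, and fix $\varphi=\varphi_a$ to minimise the total weight discarded from the sets $X_k$ by the rule of Lemma 3. All single characters count as kept. A string is *recognised* if all its sub-blocks, including itself, are kept.

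Form a table of the triples $(|u|,\varphi(u),\varphi(v))$ such that $|u|=|v|$ and $u$, $v$, $uv$ are all kept. A block of $x$ of length at least two *passes* if the triple for its two halves is in the table. Mark a block of $x$ as recognised if all its sub-blocks of length at least two pass.

The *pieces* of a level-$i$ block are its maximal recognised sub-blocks. The block is *simple* if it has at most $2E_ii^2+1$ pieces. Blocks of level $0$ are simple.

*Step 4 - Settle blocks or place them in small groups*

Characters serve as their own names. Treat all levels $i\ge1$ simultaneously, as follows.

(a) Name the blocks whose children are all simple, by sorting the sequences of lengths and fingerprints of their children's pieces.

(b) Divide the other blocks into *groups*, according to the full content of their first non-simple child.

(c) Name the blocks in groups of size at least $F_{i-1}$, by sorting their full contents.

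Characters and the blocks named in (a) or (c) are *settled*. The others are *open*. Give every open block a distinct *index* within its group. An open block has level $i\ge2$, and its index fits in field $i-1$.

*Step 5 - Name the open blocks*

If a block $u$ has an open parent, let $\mathit{link}(u)$ consist of the parent's group and the offset of $u$ in the parent. For an open block $u$, let $\mathit{step}(u)$ be the rank, counted from $1$, of $\mathit{link}(u)$ among the distinct links of the members of $u$'s group. Let $\mathit{step}(u)=0$ if $u$ has no open parent. This value fits in the same field as the index of $u$.

Let $z$ be a settled block of level $j$ with an open parent. Let $v_{j+1},\ldots,v_k$ be the maximal unbroken chain of open ancestors above it. Form the zero-padded record
$$\bigl(j,\ \mathit{name}(z),\ \mathit{link}(z),\ \mathit{step}(v_{j+1}),\ldots,\mathit{step}(v_k)\bigr),$$
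which has $O(w)$ bits. For $i\in[j+1:k]$, its *$i$-prefix* is the part preceding $\mathit{step}(v_i)$.

Sort all these records. Let $z^*$ be the owner of the first record with the same $i$-prefix as that of $z$. Define $\mathit{label}_i(z)$ to be the index of the level-$i$ ancestor of $z^*$.

For an open block $v$ of level $i$, the label at offset $c$ is $\mathit{label}_i(z)$, where $z$ is the highest settled descendant of $v$ covering that offset. The *signature* of $v$ is its group followed by its $L_i$ labels, packed into words. Name the open blocks by sorting their signatures.

*Step 6 - Name the remaining lengths*

Name the blocks of each length strictly between $L_i$ and $L_{i+1}$ by sorting their sequences of level-$i$ names. Throughout, a name includes the block length and the case that produced it. ∎

### 4.1 Algorithmic Analysis

**Lemma 5.** *Each large cell has at most $Z$ candidates. The weight discarded in Step 3 is at most $N/Z$, and that step marks exactly the recognised blocks of $x$.*

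*Proof.* By Lemma 1, any $r$ images determine a character. The number of plausible characters at an offset is thus at most
$$1+\binom dr2^{\tau^2r}\le1+\bigl(3\tau^52^{\tau^2}\bigr)^{w/\tau^6}\le2^{2w/\tau^4}.$$
A cell therefore has at most $2^{2w/\tau^3}\le Z$ candidates.

Cells of equal level and depth are disjoint, and a candidate has fewer than $2\tau$ sub-blocks. So the sub-blocks of candidates number at most $2\tau mdNZ/Z^{20}\le N/Z^{18}$, and their total weight is at most $2\tau mdNZ\le NZ^2$. Lemma 3 now bounds the discarded weight.

All sub-blocks of length at least two of a recognised block pass. Conversely, suppose that $uv$ passes and that, by induction, $u$ and $v$ are recognised. The matching table entry comes from kept strings $u'$, $v'$, $u'v'$. Since $\varphi$ is injective on the kept strings of each length, $u=u'$ and $v=v'$. Hence $uv$ is recognised. ∎

The next lemma shows that the dictionary covers almost all frequent blocks, whatever the other blocks contain.

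**Lemma 6.** *At each level, at most $2N/Z$ blocks are frequent but not simple.*

*Proof.* Fix a level $i\ge1$ and drop the subscript. Let $C$ be the set of blocks with a given frequent content $y$. Since $|C|\ge F\ge Z^{20}$, the root cell is large.

Call a large cell $\Gamma$ of depth $j$ *wide* if the vector $(\pi_j(y[c]))_c$ fits $P(\Gamma)$. Call a member of $C$ *lost* if its path in the tree contains fewer than $2r$ wide cells. We first bound the number of lost members.

Follow the path of a lost member as far as its first cell that is not large. Call a move out of a cell $\Gamma$ *exceptional* if $\Gamma$ is wide or the point used is outside $P(\Gamma)$. A move of the latter kind divides the cell size by more than $K$. So there are at most $2r+w/\log K$ exceptional moves.

Every point on the path agrees with the corresponding image of $y$, and is therefore determined by its digit. An exceptional move has at most $t$ possibilities. Any other move has fewer than $A$, because it uses an agreeing point of $P(\Gamma)$ and $\Gamma$ is not wide.

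Specify a path by its length, the set of exceptional moves and the choice at each move. Its last cell has fewer than $Z^{20}$ members, so the number of lost members is at most
$$d\,2^dA^d\,t^{2r}\,t^{w/\log K}\,Z^{20}.$$
Here $t^{w/\log K}=F^{1/8}$. The product of the other factors is $2^{O(w\log\tau/\tau)}$, which is at most $F^{1/8}$ because $(\log\tau)/\tau=o(2^{-m})$. Hence at most $F^{1/4}\le|C|/Z$ members are lost. Over all frequent contents, at most $N/Z$ blocks are lost.

Now take a member that is not lost. Let $\Gamma$ be the last large cell on its path, and choose $2r$ wide cells $\Gamma_k$ on the path. By Lemma 2, each has $\pi_k(y[c])\notin\Lambda_c(\Gamma_k)$ for fewer than $E$ offsets $c$. So fewer than $2E$ offsets fail for more than $r$ of the chosen cells, and at every other offset $y[c]$ is plausible. Replacing the remaining characters by $0$ gives a candidate of $\Gamma$ that differs from $y$ in fewer than $2E$ places.

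Suppose that this candidate is recognised. Then every unrecognised sub-block of $y$ has length at least two and contains one of those places. There are at most $2E\log L=2Ei^2$ such sub-blocks. They are the internal nodes of a binary tree whose leaves are the pieces, so the block is simple.

Finally, the cells having an unrecognised candidate have total size at most the discarded weight, which is at most $N/Z$. ∎

**Lemma 7.** *Two open blocks of the same level have equal signatures if and only if they have equal contents.*

*Proof.* Once the dictionary and the groups are fixed, the content of a block determines whether it is open and, if so, its group. Hence the content of an open level-$i$ block determines its highest settled descendants and the $i$-prefixes of their records. Equal contents therefore give equal signatures.

Conversely, suppose that the records of $z$ and $z^*$ have the same $i$-prefix. Then $z$ and $z^*$ have equal contents and equal links, so their parents are in the same group. Within a group, equal nonzero steps imply equal links. By induction, the level-$i$ ancestors of $z$ and $z^*$ are open, lie in the same group, and contain $z$ and $z^*$ at the same offset.

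Thus the label of $v$ at offset $c$ is the index of a member of $v$'s group that has the same character as $v$ at offset $c$. Two blocks with equal signatures refer to the same member at every offset, so they are equal. ∎

**Proposition 1.** *Algorithm 1 is correct and optimal.*

*Proof.* Equal blocks fall into the same case of Step 4. In case (a), the content determines the pieces, and a piece is determined by its length and fingerprint. Together with Lemmas 5 and 7, this proves correctness. We now bound the costs, using Lemma 4 for every global operation.

*Step 1.* A character contributes $db_i=w/2^i$ bits to a sketch of level $i$. Its contributions to all levels thus form the fields of one $w$-bit value. This value is assembled from $1/\delta$ lookups in a table indexed by the character, its position modulo $\tau$, a $\delta w$-bit part of the row number, and the number of that part.

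Unzipping gives each level-$i$ block an $L_i\times d$ matrix of $b_i$-bit entries. We transpose it by $\log L_i=i^2$ perfect shuffles, and interleave it with the digits $a_j$. The time per processor is $O(\frac np\sum_i i^22^{-i})=O(n/p)$. The sketches occupy $O(\frac np\sum_i2^{-i})$ words per processor.

*Step 2.* Only cells of size at least $Z^{20}/K_i\ge Z^{19}$ matter. Each processor selects the first, the last and every $Z^{19}$-th sketch of its sorted segment. For each selected sketch and each depth, it finds by binary search the size of the corresponding cell within the segment. This covers every nonempty intersection of a relevant cell with a segment.

There are $(n/(pZ^{19})+1)\log^{O(1)}n$ such records per processor. Summation and lookups on them give each large cell its size and the point sets along its path. We spread the large cells evenly. Plausible characters are enumerated using a sorted table of all choices of $r$ images of all characters, which has at most $\sigma Z$ entries. The time per large cell is $Z\log^{O(1)}n$.

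*Step 3.* There are at most $N/Z^{18}$ dictionary entries and $2Z^{10}$ seeds, so all seeds can be evaluated simultaneously. The string $x$ then needs one fingerprint and one lookup per block.

*Step 4.* For level $i$, the keys of (a) occupy $O(4^ii^2/L_{i-1})$ words per character of $x$. The keys of (b) occupy $L_{i-1}/L_i=2^{1-2i}$ words per character. Both series converge.

Each block in (c) has a frequent non-simple child. By Lemma 6, at most $2mN/Z$ rows contain such blocks. These rows are sent once each and spread evenly, after which their blocks are extracted and sorted.

*Step 5.* Links and steps require $O(1)$ words per block. The packed steps and indices of all chains are computed top-down, in constant time per block.

In sorted order, a record inherits $\mathit{label}_i$ from its predecessor if their $i$-prefixes agree, and otherwise uses the index of its own ancestor. So its packed labels are obtained from those of its predecessor by keeping an initial sequence of fields and overwriting the rest. Such operations have $O(1)$-word descriptions and are closed under composition. One prefix computation therefore finds all labels.

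We clear the fields outside each record's chain. Different settled blocks covering a position then use disjoint fields, and a top-down pass combines them into one value per position. Unzipping gives the signatures, which occupy $O(2^{-i})$ words per character at level $i$.

*Step 6.* The keys occupy $O(\sum_i i/L_i)=O(1)$ words per character. ∎

## 5 Substring Sorting Algorithm

We now pass from equality of blocks to the order of substrings at arbitrary positions.

A *window* is a substring occurrence whose length is a power of two, at most $\tau/2$. The *context* of a block of length $\ell\le\tau/4$ consists of the block and its two neighbours of the same length. The *core* of a window of length $2\ell$ is the first block of length $\ell$ inside it. A window lies within the context of its core.

Suppose that some intervals of positions are designated *good*, and that subintervals of good intervals are good. A *border block* is a good block of length at most $\tau/4$ whose context is not good. A window is *exposed* if its core is a border block.

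**Lemma 8.** *The border blocks of a row have total length at most $4\tau$. Given the border blocks, one can optimally assign values to the exposed windows, so that two values are equal exactly when the windows have equal contents and equal core offsets.*

*Proof.* The maximal good blocks of length at most $\tau/4$ are disjoint. A border block lies in one of them, say $B$, but its context does not. It is therefore the first or last sub-block of its length in $B$. These sub-blocks have total length at most $4|B|$.

A block of length $\ell$ is the core of $\ell$ windows, so there are $O(\tau)$ exposed windows per row. Split each at the start of its core. The left part, reversed, is a prefix of the reversed left neighbour of the core. The right part is a prefix of the core followed by its right neighbour. Name both parts by Lemma 4(4). ∎

**Lemma 9.** *Let $\mathcal A$ be a finite set of strings containing the empty string. Write each string $U$ as $U'U''$, where $U'$ is its longest prefix in $\mathcal A$. Let $\mathit{pred}(U)$ be the largest member of $\mathcal A$ not exceeding $U$. Then strings are ordered as their triples $(\mathit{pred}(U),-|U'|,U'')$.*

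*Proof.* The map $\mathit{pred}$ is monotone. Since $U'\le\mathit{pred}(U)\le U$, the string $U'$ is a prefix of $\mathit{pred}(U)$. Suppose that $\mathit{pred}(U)=\mathit{pred}(V)$. If $|U'|=|V'|$, then $U'=V'$ and the last components decide. If $|U'|>|V'|$, then $V\ge U'$ and $V$ does not begin with $U'$, so $V>U$. ∎

The proof also shows how to find $\mathit{pred}(U)$. It is the predecessor of the pair $(U',U'')$ among all splittings of members of $\mathcal A$ into two parts.

**Algorithm 2.** *Parallel Substring Sorting*

**Parameters:** a multiple $N=\Theta(n)$ of $\tau$

**Input:** cyclic string $x$ of length $N$ over $[0:\sigma)$

**Output:** ranks of the substrings $x[i:i+\tau)$, $i\in[0:N)$

**Description:**

*Step 1 - Collect the common windows*

Call two intervals *equivalent* if they have equal contents and their starting positions are congruent modulo $\tau$. Call an interval of length at most $\tau$ good if its equivalence class has at least $Z/\tau$ members. Use Algorithm 1 and counting to find the good blocks and contexts, and apply Lemma 8.

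Partition each of the following three collections by equivalence: the characters, the contexts and the exposed windows. From each part of size at least $Z/\tau$, choose one member and mark the row in which it starts.

Let $\mathcal D$ consist of the empty string and all substrings of length at most $\tau/2$ of a marked row followed by the next row. Rank $\mathcal D$, and tabulate the ranks of all substrings of each of its members.

*Step 2 - Find the longest dictionary window at each position*

Now call an interval good if its content is in $\mathcal D$. Run Algorithm 1 on $x$ followed by the members of $\mathcal D$, each padded to a row. Looking up names and triples of names identifies the good blocks and contexts of $x$, together with the members of $\mathcal D$ equal to them.

Apply Lemma 8, including in its prefix naming both parts of every splitting of every member of $\mathcal D$ of the relevant length. Look up each exposed window among these splittings. Any other window of length at least two is in $\mathcal D$ exactly when the context of its core is good.

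For each position, record the longest window starting there that is in $\mathcal D$, if there is one, and its location within a member of $\mathcal D$. The rank of any substring of that window is then available by one lookup.

*Step 3 - Rank the heads*

Call a string *rare* if it has a substring of power-of-two length outside $\mathcal D$. Every string of length $\tau$ is rare. The *head* $H_i$ is the shortest rare string starting at position $i$.

Write $H_i=UVc$, where $c$ is a character and $U$ is the longest prefix of $UV$ whose length is zero or a power of two. Since $UV$ is not rare, its prefix and suffix of length $|U|$ are in $\mathcal D$. As $|V|\le|U|$, both $U$ and $V$ are in $\mathcal D$.

First rank the strings $Vc$ jointly with $\mathcal D$, using Lemma 9 with $\mathcal A=\mathcal D$. A lookup tells whether the longest prefix of $Vc$ in $\mathcal D$ is $Vc$ or $V$. In the predecessor search, a nonempty second part is represented by its first character and the rank of its remainder in $\mathcal D$.

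Then rank the heads, using Lemma 9 with $\mathcal A$ the members of $\mathcal D$ whose length is zero or a power of two. The longest prefix of $H_i$ in this set is $U$, because $H_i\notin\mathcal D$. All the second parts needed have just been jointly ranked.

*Step 4 - Encode the remaining characters and sort*

For each position $j$, let $T_j$ be the shortest rare string ending at position $j-1$, provided that its length is less than $\tau$. Deleting its first character leaves a string that is not rare. Name $T_j$ by its length, its first character, and the ranks of the longest power-of-two prefix and suffix of this remainder, if it is nonempty.

Let $z[j]$ be the rank of $x[j]$, counted from $0$, in the set $\{x[j']:T_{j'}=T_j\}$. Let $z[j]=0$ if $T_j$ is undefined. Rank the positions by the keys
$$\bigl(\text{rank of }H_i,\ \ z[i+|H_i|:i+\tau)\bigr),$$
with the second component packed into words. ∎

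### 5.1 Algorithmic Analysis

**Proposition 2.** *Algorithm 2 is correct and optimal.*

*Proof.* No head is a proper prefix of another, so distinct heads decide the order. Suppose that $H_i=H_{i'}$, and that the two substrings agree on their first $k$ characters, where $|H_i|\le k<\tau$. This common prefix is rare, so $T_{i+k}$ and $T_{i'+k}$ are defined and equal. Hence $z[i+k]$ and $z[i'+k]$ compare as $x[i+k]$ and $x[i'+k]$ do. Correctness follows by induction on $k$.

We next show that the final keys are short. Consider a window whose content occurs at least $Z$ times. At least $Z/\tau$ of the occurrences are equivalent. If they are single characters, Step 1 chooses one of them. Otherwise, their cores are good in the sense of Step 1. Then either one of them lies in a good context, or all of them are exposed. In every case the content enters $\mathcal D$.

It follows that a rare string shorter than $\tau$ occurs fewer than $Z$ times. So $z[j]<Z$, and the second component of a key has at most $\tau\log Z=w$ bits. It can be extracted from the packed string $z$ in constant time.

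The three collections of Step 1 have $O(N)$ members, so $O(N\tau/Z)$ rows are marked. After these rows and their successors have been spread evenly, we can afford $\tau^{O(1)}$ work for each. This covers every table built from $\mathcal D$, and the input to Algorithm 1 in Step 2 has length $O(N)$. By Lemma 8, all other global operations involve $O(\tau)$ words per row.

Three local computations remain.

- *Longest windows.* The window of length $2\ell$ at position $a$ has core $B$ exactly when $a-1$ lies in the left neighbour of $B$. A top-down pass over the blocks therefore finds, for every $a$, the longest window whose core has a good context. Scanning the exposed windows and the single characters completes Step 2.
- *Heads.* Step 2 gives the least $e(a)$ such that $x[a:e(a))$ has power-of-two length and is outside $\mathcal D$. Then $i+|H_i|=\min_{a\ge i}e(a)$, which is computed by a backward scan.
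- *The strings $T_j$.* The start of $T_j$ is the largest $i$ with $i+|H_i|\le j$, which is computed by a forward scan.

Each takes linear time and needs $O(\tau)$ words from neighbouring processors. ∎

## 6 Suffix Array Algorithm

The remaining reduction follows known lines. The sample is a relaxed form of the synchronising sets of Kempa and Kociumaka [12]. We build it by deterministic coin tossing [4], as in locally consistent parsing [2, 15]. The use of several samples at once in Lemma 12 is due to Charalampopoulos et al. [3]. We give proofs because we also need linear local computation.

Let $y$ be a string of length $n'=O(n)$ with non-negative $O(w)$-bit characters. In this section $s_i$ denotes a suffix of $y$. Let $\kappa=\Theta(\log\tau)$ be an integer, with a sufficiently large constant factor. For a power of two $\ell$, put $R=2\kappa\ell$ and $M_\ell=5R$. We always require $M_\ell\le\sigma$.

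**Lemma 10.** *One can compute a set $Q\subseteq[0:n')$, with at most two members among any $\ell$ consecutive positions, and integers $\mathit{tag}(i)$ with the following property. Let $\mathit{next}(i)$ be the least member of $Q$ greater than $i$, or $n'$ if there is none. Suppose that $i\ne j$ and $y[i:i+M_\ell)=y[j:j+M_\ell)$.*

1. *If $\mathit{tag}(i)<\mathit{tag}(j)$, then $s_i<s_j$.*
2. *If $\mathit{tag}(i)=\mathit{tag}(j)$, then $\mathit{next}(i),\mathit{next}(j)\in Q$ and $y[i:\mathit{next}(i))=y[j:\mathit{next}(j))$.*

*Computing $Q$, $\mathit{tag}$ and $\mathit{next}$ takes $O(n'/p+\sigma)$ local time, an exchange of $O(\sigma)$ words between neighbouring processors, and one prefix computation.*

*Proof.* Call position $i$ *periodic* if $y[i:i+3\ell)$ has a period at most $\ell$. Call $e$ an *end* if $e-3\ell$ is periodic but $y[e-3\ell:e+1)$ has no period at most $\ell$.

If $y[e-2\ell:e)$ has period $\theta\le\ell$ and $y[e-2\ell:e+1)$ has period $\theta'\le\ell$, then
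$$y[e]=y[e-\theta']=y[e-\theta'-\theta]=y[e-\theta].$$
Consequently, distinct ends are more than $\ell$ apart. Also, a position that breaks a period $\theta\le\ell$ of the preceding $3\ell$ characters is an end.

*The sample.* Let $S_0$ be the set of non-periodic positions, including those in the padding. For $k\in[0:\log\ell)$, obtain $S_{k+1}$ from $S_k$ as follows. Join consecutive members at distance less than $2^{k+1}$, forming paths. Colour each member $i$ by the bit string of $y[i:i+3\ell)$. Joined members have distinct colours, since otherwise the first would be periodic.

Perform five rounds of coin tossing. In a round, a member's new colour consists of the first bit position at which its colour differs from its successor's, and its own bit there. The last member of a path uses bit position $0$. Joined members retain distinct colours, and the number of colours drops to $O(\log\log\log\log n)$, which is at most $\kappa$. Let $S_{k+1}$ consist of the local minima of the colouring along each path.

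By induction, members of $S_k$ are at least $2^k$ apart. Each is within $\kappa2^{k+1}$ of a member of $S_{k+1}$. So the members of $S=S_{\log\ell}$ are at least $\ell$ apart, and every non-periodic position is within $R$ of one.

A decision at stage $k$ inspects only members within distance $7\cdot2^{k+1}$. Hence membership of $i$ in $S$ depends only on $y[i-14\ell:i+17\ell)$. Define
$$Q=\bigl(\{s-R:s\in S\}\cup\{e-2R:e\text{ is an end}\}\bigr)\cap[0:n').$$
This set is as sparse as claimed. As $\kappa\ge9$, membership of $i\in[0:n')$ in $Q$ depends only on $y[i:i+2R+1)$.

*The tags.* Let $c=i+2R+1$. Set $\mathit{tag}(i)=0$ if $i+M_\ell>n'$ or $\mathit{next}(i)\le c$.

Otherwise $S$ has no member within $R$ of $c$, so $c$ is periodic. Let $\theta$ be the shortest period of $y[c:c+3\ell)$, and let $e\le n'$ be the first later position that breaks it. Then $e$ is an end, and $e-2R>i$.

We claim that $\mathit{next}(i)=e-2R$. Any member of $Q$ greater than $i$ is greater than $c$. If it is $s-R$ with $s\in S$, then $s$ is not periodic, so $s>e-3\ell$ and $s-R>e-2R$. If it is $e'-2R$ for an end $e'$, then $e'>c+3\ell$, so $e'\ge e$. This proves the claim.

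Put $g=\mathit{next}(i)-i$. Set $\mathit{tag}(i)=g$ if $y[e]<y[e-\theta]$, and $\mathit{tag}(i)=2n'-g$ otherwise.

*The two properties.* Let $i,j$ be as in the statement. Their common substring contains no padding, and it determines $Q$ on the next $2R+1$ positions. So either both tags are zero and (2) holds, or neither is zero.

In the latter case, both suffixes continue with the same period, and they agree until the first of their two breaks. Equal tags give breaks at equal offsets, which proves (2). If the tags differ, the first break is a mismatch, or the two breaks are at the same offset in opposite directions. A suffix breaking downwards there is the smaller, and one breaking upwards is the larger. This is the order of the tags, which proves (1).

*The cost.* Each processor works on a segment of length $O(n'/p+\sigma)$, including margins of length $O(R)$. Every substring of length $3\ell$ contains one of length $2\ell$ starting at a multiple of $\ell$. For each of the latter, compute the shortest period and extend it by up to $\ell+1$ positions in both directions. By the Fine–Wilf periodicity lemma, this identifies the periodic positions and the ends in linear time.

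A local suffix array with longest-common-prefix queries is built in linear time [9], after radix sorting the characters. It makes each coin tossing operation take constant time. The spacing of $S_k$ bounds the total number of operations by a geometric series. One backward prefix computation distributes $\mathit{next}$ and the direction of the associated break. ∎

An *$\ell$-key* assigns an $O(1)$-word value to each position of $y$, so that a smaller value implies a smaller suffix, and equal values imply agreement on the first $M_\ell$ characters.

**Lemma 11.** *Given an $\ell$-key, sorting the suffixes of $y$ reduces optimally to sorting the suffixes of a string of length at most $2\lceil n'/\ell\rceil$.*

*Proof.* Let $\rho(i)$ be the rank of the pair formed by the key and the tag of $i$. Let $i\ne j$. By Lemma 10, if $\rho(i)\ne\rho(j)$, these values decide the order of $s_i$ and $s_j$. Otherwise both positions have successors in $Q$, and the order is that of $s_{\mathit{next}(i)}$ and $s_{\mathit{next}(j)}$.

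The suffixes of the string $(\rho(i))_{i\in Q}$ are therefore ordered as the suffixes $s_i$, $i\in Q$. Once this order is known, sort all positions by $\rho(i)$ and then by the rank of $s_{\mathit{next}(i)}$. ∎

**Lemma 12.** *If $k\ge1$ and $k\kappa n'=O(n)$, then a $2^k$-key can be computed optimally.*

*Proof.* Apply Lemma 10 for all $\ell=1,2,\ldots,2^{k-1}$ simultaneously. For each $\ell$, rank the substrings of length $M_{2\ell}$ starting in its sample. Denote these ranks by $\rho_\ell$, with $\rho_\ell(n')$ arbitrary. Give position $i$ the tuple consisting of $y[i:i+M_1)$ followed by the pairs
$$\bigl(\mathit{tag}_\ell(i),\ \rho_\ell(\mathit{next}_\ell(i))\bigr),\qquad\ell=1,2,\ldots,2^{k-1}.$$

Suppose that two suffixes agree on $M_\ell$ characters. By Lemma 10, either their pairs for $\ell$ differ and give their order, or the suffixes agree on $M_{2\ell}$ characters. By induction, the ranks of the tuples form a $2^k$-key.

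Each value of $\ell$ requires $O(\kappa n'/p+\sigma^2)$ time and words per processor, and a tuple has $O(\kappa+k)$ words. So Lemma 4 applies. ∎

**Algorithm 3.** *Parallel Suffix Array Construction*

**Parameters:** integer $n\ge p^{1+\varepsilon}$

**Input:** string $x$ of $n$ non-negative integers bounded by $n^{O(1)}$

**Output:** suffix array $SA_x$

**Description:**

*Step 0 - Reduce the alphabet*

Replace each character by the same constant number of digits from $[1:\sigma)$, preserving order. Call the result $y_0$.

*Step 1 - Take the first sample*

Append between $\tau$ and $2\tau$ zeros to $y_0$, making its length a multiple of $\tau$, and run Algorithm 2. The resulting ranks form an $\ell$-key of $y_0$, where $\ell$ is the largest power of two with $M_\ell\le\tau$. Use Lemma 11 to obtain a string $y_1$.

*Step 2 - Accelerate the sampling*

While $|y_j|>n/p$, let $\lambda_j=n/|y_j|$ and
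$$k=\Bigl\lfloor\min\bigl(\lambda_j/\kappa,\ \tfrac12\log\sigma\bigr)\Bigr\rfloor .$$
Compute a $2^k$-key of $y_j$ by Lemma 12, and obtain $y_{j+1}$ by Lemma 11.

*Step 3 - Complete the suffix ordering*

Send the last string to one processor, and construct its suffix array sequentially [9]. Recover the suffix arrays of the preceding strings by Lemma 11. From the suffix array of $y_0$, retain the positions at which characters of $x$ begin, and convert them to positions of $x$. ∎

### 6.1 Algorithmic Analysis

*Proof of Theorem 1.* By Proposition 2 and Lemmas 11 and 12, every reduction is correct and optimal. The final sequential computation costs $O(n/p)$. It remains to show that Step 2 has constantly many iterations.

In Step 1 we have $\ell=\Theta(\tau/\kappa)$, so $\lambda_1\ge\sqrt\tau\ge(\log\log\log n)^{1/4}$. In Step 2 we have $|y_{j+1}|\le4|y_j|/2^k$. Since $\kappa=O(\log\tau)$, every $\lambda\ge\sqrt\tau$ satisfies $\lambda/\kappa\ge\sqrt\lambda+3$. Therefore
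$$\lambda_{j+1}\ge\lambda_j\cdot\min\bigl(2^{\sqrt{\lambda_j}},\ \sigma^{1/3}\bigr).$$
Unless the loop ends earlier, this gives in turn
$$\lambda_2\ge(\log\log\log n)^4,\qquad\lambda_3\ge(\log\log n)^4,\qquad\lambda_4\ge(\log n)^4 .$$
Each later iteration multiplies $\lambda_j$ by at least $\sigma^{1/3}=n^{\Omega(1)}$. The loop ends once $\lambda_j\ge p$, and so it ends after $O(1)$ iterations. ∎

## 7 Conclusion

For polynomially bounded integer alphabets and $n\ge p^{1+\varepsilon}$, deterministic suffix sorting admits optimal computation, communication and synchronisation simultaneously. The same bounds hold for the inverse suffix array and the Burrows–Wheeler transform, each of which follows from the suffix array by one application of Lemma 4. In particular, the inverse-Ackermann trade-off between rounds and space in [3] is not inherent in suffix array construction.

Our algorithm depends on packing short values into words, and on codes found by exhaustive search. We do not know whether the same bounds can be reached with practical constants. It also remains to determine how many supersteps a work-optimal algorithm needs when $n/p$ is subpolynomial in $n$.
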